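\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\title{Exact and Sample-Optimal Reinforcement Learning\\ under Model Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the robust $Q$-learning problem of Roy, Xu and Pokutta \cite{roy},
in which the true transition probabilities lie in a known confidence region
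around the unknown probabilities of a simulator. Their theorem needs the
discount factor to satisfy $\vartheta(1+\beta)<1$ and leaves an error of order
$\beta/(1-\vartheta)^2$, where $\beta$ measures how far the regions extend
outside the simplex. We remove both the condition and the error for
\emph{every} compact convex region. Each update still takes one sample and one
linear optimization, and the memory is that of a $Q$-table. We then determine
the minimax sample complexity up to logarithmic factors, and find that it jumps
at the error level of \cite{roy}. For ellipsoids and polytopes we attain the
optimal bound with the memory of a $Q$-table, up to an additive term that
depends only logarithmically on the accuracy. For arbitrary convex regions the
same memory suffices to come within any factor larger than one of the
asymptotic efficiency bound, for almost every simulator.
\end{abstract}

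\section{Introduction}
A reinforcement learning agent is often trained on a simulator and then
deployed in an environment with slightly different dynamics. \emph{Robust
MDPs} \cite{nilim,iyengar} account for this by judging a policy under the
worst transition probabilities in an uncertainty set. Roy, Xu and Pokutta
\cite{roy} formulated a \emph{model-free} version of the problem. The agent
knows a \emph{confidence region}, such as an ellipsoid or a parallelepiped,
which bounds the error of the simulator. The region is centered at the
transition probabilities of the simulator, which can only be sampled.

The difficulty is that the uncertainty set is the part of this region that lies
in the probability simplex, and this part depends on the unknown center. The
algorithm of \cite{roy} uses the whole region instead. Let $\beta$ be the
$\ell_1$ error of this substitution, let $\vartheta$ be the discount factor,
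and let $H\coloneqq1/(1-\vartheta)$. The main theorem of \cite{roy} requires
$\beta$ to be at most about $1/H$, and even with infinitely many samples its
error bound is of order $\beta H^2$. For a full-dimensional ellipsoid, a single
zero transition probability already makes $\beta$ positive.

In this work we learn the effect of the boundary of the simplex together with
the $Q$-factors, and we determine how many samples this takes. There are $n$
states and $m$ actions throughout.

\paragraph{Contribution.} Our results are as follows.
\begin{enumerate}
\item We give a robust $Q$-iteration with $O(nm)$ memory that converges almost
surely to the exact robust $Q$-factors, for all compact convex regions and all
$\vartheta<1$ (Theorem~\ref{thm:exact}).

\item We show that the minimax number of samples for accuracy $\eps$ is, up to
logarithmic factors,
\[
 \frac{nm}{\eps^2}\left(H^3+RH^4\right)\ \text{ if }\eps\gtrsim\beta H^2,
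 \qquad
 \frac{nm}{\eps^2}\left(H^3+\frac{R^2H^4}{\tau}\right)\ \text{ if }
 \eps\lesssim\beta H^2
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:minimax}).
Here $R$ is the radius of the regions, and $\tau$ is the larger of their
thickness and the smallest nonzero transition probability. For ellipsoids and
polytopes, which include both examples of \cite{roy}, the leading term is
attained with $O(nm)$ memory. For other convex regions our finite-sample
guarantee needs either the transition counts or a factor $H$ more samples.

\item We show that this last loss disappears in the limit. For all convex
regions and all simulators, an algorithm with $O(nm)$ memory is asymptotically
equivalent to solving the empirical robust MDP, and uses an arbitrarily small
fraction of extra samples (Theorem~\ref{thm:efficient}).
\end{enumerate}

\paragraph{Related Work.}
Later model-free algorithms avoid the condition on the discount factor by
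working with particular uncertainty sets. Wang and Zou \cite{wangzou} treat
contamination sets. Kullback--Leibler balls are treated in \cite{liu,wangvr},
and \cite{wangmlmc} proves the bound $\widetilde O(nmH^5/\eps^2)$ for total
variation and $\chi^2$ balls. For total variation, Jiao and Li \cite{jiao} come
within a factor $H$ of the minimax bound, also along a single trajectory. Wang
and Zhang \cite{wangclt} prove a central limit theorem for a small-radius
approximation of the robust problem. In these works the worst case has a closed
form or is found by a one-dimensional search. General ellipsoids and
parallelepipeds have no such structure. The regularization approach to norm
balls \cite{derman,kumar} drops the nonnegativity constraints, as \cite{roy}
does, and so needs small radii.

Among model-based results, Shi et al.\ \cite{shi} determine the sample
complexity for total variation balls, and nearly determine it for $\chi^2$
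balls, where an $H^4$ term appears. Clavier et al.\ \cite{clavier1,clavier2}
give bounds for generalized $\ell_p$ balls intersected with the simplex, which
is the setting closest to ours. Yang, Zhang and Zhang \cite{yangclt} prove
asymptotic normality of the empirical solution for several divergence balls.
For special regions such as total variation balls, these tailored bounds can be
smaller than ours, which is optimal over all regions with given parameters. We
know of no earlier exactly convergent model-free algorithm, and no matching
sample bounds, for general ellipsoids, polytopes or convex regions.

We use several known ideas. Multipliers for the nonnegativity constraints
appear in \cite{iyengar,clavier1}. Yang et al.\ \cite{yangsgd} run stochastic
gradient steps on a scalar dual variable inside $Q$-learning, for a problem
penalized by an $f$-divergence. Our epochs follow the variance reduction of
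\cite{sidford,wainwright}, which was adapted to Kullback--Leibler balls in
\cite{wangvr}. Other sources are credited where they are used.

\section{Preliminaries}
We consider an MDP with known costs $c(i,a)\in[0,1]$ and discount factor
$\vartheta\in(0,1)$. Given a state-action pair $(i,a)$, the simulator returns
an independent state drawn from an unknown vector $p^a_i$ in the simplex
$\Delta_n$. We write $e_j$ for the unit vectors and
$\sigma_P(v)\coloneqq\max_{x\in P}x^\top v$ for the support function of $P$.

\begin{definition}[Uncertainty sets]
Every pair has a known compact convex \emph{region}
$U^a_i\subseteq\{x\mid\one^\top x=0\}$ that contains $0$. For $y\in\Delta_n$
let $U^a_i[y]\coloneqq\{x\in U^a_i\mid x\ge-y\}$. The uncertainty set of the
pair is
$\mathcal P^a_i\coloneqq(p^a_i+U^a_i)\cap\Delta_n=p^a_i+U^a_i[p^a_i]$.
\end{definition}

Our $U^a_i$ is called the proxy confidence region in \cite{roy}. When the pair
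is fixed we write $p$, $U$ and $\mathcal P$, and we put
\[
 G(v,y)\coloneqq\sigma_{U[y]}(v),\qquad F(v,y)\coloneqq y^\top v+G(v,y).
\]
Both functions are convex in $v$. They are concave in $y$, because
$sU[y]+(1-s)U[y']\subseteq U[sy+(1-s)y']$ for $s\in[0,1]$. The function
$F(\cdot,y)$ is the support function of a subset of $\Delta_n$. It is therefore
monotone, commutes with adding constants, and is $1$-Lipschitz in
$\norm{\cdot}_\infty$. By \cite{nilim,iyengar}, the optimal robust $Q$-factors
are the unique solution of
\[
 Q^*(i,a)=c(i,a)+\vartheta F(v^*,p^a_i),\qquad v^*(i)=\min_aQ^*(i,a),
\]
and they lie in $[0,H]$. For any table $Q$, let $v[Q](i)$ be $\min_aQ(i,a)$
clipped to $[0,H]$. Then $\norm{v[Q]-v^*}_\infty\le\norm{Q-Q^*}_\infty$.

\begin{definition}[Parameters]
An instance has \emph{radius} $R$ if $\norm{x}_1\le2R$ on every region. It has
\emph{mismatch} $\beta$ if
$\max_{x'\in U}\min_{x\in U[p]}\norm{x'-x}_1\le\beta$ for every pair. A region
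has \emph{thickness} $\rho$ if it contains every $x$ with $\one^\top x=0$ and
$\norm{x}_\infty\le\rho$. An instance has \emph{resolution} $\tau\in(0,1]$ if,
for every pair, either $U$ has thickness $\tau$ or all nonzero entries of $p$
are at least $\tau$.
\end{definition}

Every instance has a positive resolution. If the regions have positive
thickness, then one known $\tau$ is valid for all simulators. Since the vectors
in $U$ sum to zero, every $v\in[0,H]^n$ and $x\in U$ satisfy
\begin{equation}\label{eq:basic}
 |x^\top v|\le RH,\qquad 0\le G(v,y)\le RH,\qquad
 0\le\sigma_U(v)-G(v,p)\le\beta H/2.
\end{equation}
The following is the result that we improve.

\begin{theorem}[{\cite[Theorem 3.3]{roy}}]\label{thm:roy}
Suppose that $\vartheta(1+\beta)<1$, $\sum\gamma_t=\infty$ and
$\sum\gamma_t^2<\infty$. With $v(i)=\min_aQ(i,a)$ and $j\sim p$, the iteration
\[
 Q(i,a)\leftarrow(1-\gamma_t)Q(i,a)+\gamma_t
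 \bigl(c(i,a)+\vartheta\sigma_U(v)+\vartheta v(j)\bigr)
\]
converges almost surely to a table $Q'$ with
$\norm{Q'-Q^*}_\infty\le\frac{\vartheta\beta}{1-\vartheta(1+\beta)}
\norm{Q^*}_\infty$.
\end{theorem}

As in \cite{roy}, we measure accuracy by the $\ell_\infty$ distance to $Q^*$.
The regions are accessed through linear optimization, over $U$ in
Section~\ref{sec:exact} and also over $U[y]$ in Section~\ref{sec:vr}. Memory is
the number of reals stored outside this subroutine.

\section{Robust $Q$-learning for every discount factor}\label{sec:exact}
In this section we apply the update of Theorem~\ref{thm:roy} to a vector
$v+\mu$ in place of $v$, and we learn the shift $\mu\ge0$ from the same
samples. Let $B_k\coloneqq\{\mu\ge0\mid\norm{\mu}_2\le k\}$. The next lemma
shows that the best shift recovers the true support function.

\begin{lemma}\label{lem:envelope}
Let $F_k(v)\coloneqq\min_{\mu\in B_k}\bigl(p^\top(v+\mu)+\sigma_U(v+\mu)\bigr)$.
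Then $F_k$ decreases to $F(\cdot,p)$ as $k\to\infty$, uniformly on $[0,H]^n$.
\end{lemma}
\begin{proof}
Write $z^-$ for the negative part of $z$. The minimax theorem gives
\[
 F_k(v)=\max_{x\in U}\left((p+x)^\top v-k\norm{(p+x)^-}_2\right).
\]
Restricting $x$ to $U[p]$ shows that $F_k(v)\ge F(v,p)$. If $x_k$ attains the
maximum, then $k\norm{(p+x_k)^-}_2$ is bounded, so every limit point of $(x_k)$
lies in $U[p]$. Hence $\lim_kF_k(v)\le F(v,p)$. All these functions are
continuous, so the convergence is uniform by Dini's theorem.
\end{proof}

The \emph{exact robust $Q$-iteration} starts from $Q_0=0$ and works in rounds.
Round $k$ fixes $v\coloneqq v[Q_{k-1}]$ and treats the pairs one after another.
For each pair it sets $\mu_1=0$. For $t=1,\dots,k^3$ it puts
$w_t\coloneqq v+\mu_t$, finds $x_t\in\arg\max_{x\in U}x^\top w_t$, samples
$j_t\sim p$, and updates
\begin{align}
 Q(i,a)&\leftarrow\left(1-\tfrac1t\right)Q(i,a)+\tfrac1t
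 \bigl(c(i,a)+\vartheta\sigma_U(w_t)+\vartheta w_t(j_t)\bigr),\label{eq:q}\\
 \mu_{t+1}&\coloneqq\Pi_{B_k}\bigl(\mu_t-k^{-1/2}(e_{j_t}+x_t)\bigr).\notag
\end{align}
Here $\Pi_{B_k}$ is the Euclidean projection. The table at the end of the round
is $Q_k$. Only one vector $\mu$ is stored at any time, so the memory is
$O(nm)$.

\begin{theorem}\label{thm:exact}
For all compact convex regions containing $0$, all simulators and all
$\vartheta<1$, the tables $Q_k$ converge to $Q^*$ with probability $1$.
\end{theorem}
\begin{proof}
Fix a round and a pair, and condition on all earlier samples. The function
$f_t(\mu)\coloneqq(v+\mu)(j_t)+\sigma_U(v+\mu)$ is convex. It has the
subgradient $e_{j_t}+x_t$ at $\mu_t$, whose Euclidean norm is at most $1+2R$.
By \eqref{eq:q} we have $Q_k(i,a)=c(i,a)+\vartheta Y$, where
$Y\coloneqq k^{-3}\sum_tf_t(\mu_t)$.

Let $\mu^*$ attain $F_k(v)$. The regret bound for projected subgradient descent
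with step $\gamma=k^{-1/2}$ \cite{zinkevich} gives
\[
 \sum_t\bigl(f_t(\mu_t)-f_t(\mu^*)\bigr)
 \le\frac{\norm{\mu^*}_2^2}{2\gamma}+\frac\gamma2\sum_t\norm{e_{j_t}+x_t}_2^2
 \le(1+2R)^2k^{5/2}.
\]
Given the past, $f_t(\mu^*)$ has mean $F_k(v)$ and $f_t(\mu_t)$ has mean at
least $F_k(v)$. Each ranges over an interval of length at most $H+k$. Put
$s_k\coloneqq(H+k)\sqrt{k^{-3}\log k}$. By the Azuma--Hoeffding inequality,
with probability at least $1-2k^{-2}$,
\[
 -s_k\le Y-F_k(v)\le s_k+(1+2R)^2k^{-1/2}.
\]
By the Borel--Cantelli lemma and Lemma~\ref{lem:envelope}, $|Y-F(v,p)|\to0$
almost surely for every pair. Therefore
$\norm{Q_k-Q^*}_\infty\le\vartheta\norm{Q_{k-1}-Q^*}_\infty+o(1)$ almost
surely, and the claim follows since $\vartheta<1$.
\end{proof}

\begin{remark}
There are finitely many actions, so almost surely every greedy policy for $Q_k$
is exactly optimal from some round on. The theorem also holds along one
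trajectory that visits every pair infinitely often. One uses only the
transitions out of the pair being treated, and by the strong Markov property
these are fresh samples from $p$. The case $m=1$ gives exact robust evaluation
of a fixed policy.
\end{remark}

\section{Robust $Q$-learning with variance reduction}\label{sec:vr}
We now turn to the number of samples. The algorithm of this section works in
epochs. An epoch receives an \emph{anchor} $u\in[0,H]^n$, which is $0$ in the
first epoch. It draws $N$ samples for each pair, with empirical distribution
$\hat p$, and sets $v_0\coloneqq u$. For $t=0,\dots,T-1$ it draws $K$ new
samples for each pair, with empirical distribution $\tilde p_t$, and sets
\begin{equation}\label{eq:vr}
 Q_{t+1}(i,a)\coloneqq c(i,a)+\vartheta
 \bigl(\hat p^\top u+\tilde p_t^\top(v_t-u)+g_t\bigr),
 \qquad v_{t+1}\coloneqq v[Q_{t+1}].
\end{equation}
The next anchor is $v_T$, and the output is the last table of the last epoch.
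The term $g_t$ estimates the correction $G(v_t,p)$ in one of three ways:
\begin{align*}
 g_t&\coloneqq\sigma_U(v_t)&&\text{(proxy)},\\
 g_t&\coloneqq G(v_t,\hat p)&&\text{(stored)},\\
 g_t&\coloneqq G(u,\hat p)+G(v_t,\tilde p_t)-G(u,\tilde p_t)
 &&\text{(recentered)}.
\end{align*}
The stored rule keeps $\hat p$ for every pair and so uses $O(n^2m)$ memory. The
other two rules keep at most the two numbers $\hat p^\top u$ and $G(u,\hat p)$
for each pair, and one histogram at a time. They use $O(nm)$ memory.

\subsection{Estimating the correction}
The first lemma bounds the sampling error of $G$ for all value vectors at once.
As is usual in the perturbation theory of convex programs, we restore
feasibility by mixing with another point of the region. Treating large and
small probabilities separately gives the factor $\tau^{-1/2}$ in place of
$\tau^{-1}$.

\begin{lemma}\label{lem:onestep}
Consider an instance with radius $R$ and resolution $\tau$. Let $\hat p$ be the
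empirical distribution of $N$ samples from $p$, and let $L>0$. With probability
at least $1-2(n+1)e^{-L}$,
\[
 |G(v,\hat p)-G(v,p)|\le7RH\sqrt{\frac{L}{\tau N}}
 \qquad\text{for all }v\in[0,H]^n.
\]
\end{lemma}
\begin{proof}
Put $\lambda\coloneqq\sqrt{3L/(\tau N)}$. We prove the bound $4\lambda RH$. By
\eqref{eq:basic} we may assume that $\lambda\le1/2$. Let
$J\coloneqq\{j\mid p_j<\tau\}$. By Bernstein's inequality, with the stated
probability
\[
 |\hat p(S)-p(S)|\le\lambda\max\{p(S),\tau\}
\]
holds for $S=J$ and for every singleton $S$. We define $p^\circ\in\Delta_n$ in
two cases.
\begin{itemize}
\item If $p(J)\ge\tau$, let $p^\circ_j\coloneqq p_j\hat p(J)/p(J)$ on $J$, and
let $p^\circ_j\coloneqq\hat p_j$ outside $J$.
\item If $p(J)<\tau$, choose a state $l\notin J$. Let $p^\circ_j\coloneqq p_j$
on $J$, let $p^\circ_l\coloneqq\hat p_l+\hat p(J)-p(J)$, and let
$p^\circ_j\coloneqq\hat p_j$ elsewhere.
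\end{itemize}
With $\kappa\coloneqq2\lambda$, in both cases
\[
 (1-\kappa)p\le p^\circ\le(1+\kappa)p,\qquad
 \norm{p^\circ-\hat p}_\infty\le\kappa\tau.
\]
Let $z\coloneqq(p^\circ-\hat p)/\kappa$. If $U$ has thickness $\tau$, then
$\pm z\in U$. Otherwise $p(J)=0$, so $z=0$ almost surely, and again
$\pm z\in U$.

For $x\in U[p]$, the point $(1-\kappa)x+\kappa z$ lies in $U$ and is at least
$-(1-\kappa)p+p^\circ-\hat p\ge-\hat p$. Hence
$G(v,\hat p)\ge(1-\kappa)G(v,p)-\kappa RH$. For $x\in U[\hat p]$, the point
$(x-\kappa z)/(1+\kappa)$ lies in $U$ and is at least
$-p^\circ/(1+\kappa)\ge-p$. Hence $G(v,\hat p)\le(1+\kappa)G(v,p)+\kappa RH$.
By \eqref{eq:basic}, the two values of $G$ differ by at most $2\kappa RH$.
\end{proof}

The recentered rule has a second source of error, the \emph{mixed difference}
\[
 D(v,u;y)\coloneqq G(v,y)-G(u,y)-G(v,p)+G(u,p).
\]
By an \emph{ellipsoid} we mean a region
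$\{x\mid\one^\top x=0,\ \norm{x}_A\le1\}$, where $\norm{x}_A^2=x^\top Ax$ is
positive definite on the hyperplane $\one^\top x=0$.

\begin{lemma}\label{lem:mixed}
Let $y\in\Delta_n$ and $u,v\in\R^n$.
\begin{enumerate}
\item If $U$ is an ellipsoid of thickness $\rho$ and
$\eta\coloneqq\norm{y-p}_\infty/\rho\le1$, then
$|D(v,u;y)|\le6R\sqrt\eta\,\norm{v-u}_\infty$.
\item If $U$ is a polytope, then
$|D(v,u;y)|\le\Lambda\norm{y-p}_\infty\norm{v-u}_\infty$ for a constant
$\Lambda$ that depends only on $U$.
\end{enumerate}
\end{lemma}
\begin{proof}
The support functions $G(\cdot,p)$ and $G(\cdot,y)$ are Lipschitz. At almost
every $w$ both are differentiable, and their gradients are the unique
maximizers $x\in U[p]$ and $x'\in U[y]$ of the objective $w$. A bound on
$\norm{x-x'}_1$ at all such $w$ is therefore a Lipschitz constant of
$G(\cdot,y)-G(\cdot,p)$ in $\norm{\cdot}_\infty$.

For an ellipsoid we have $\norm{y-p}_A\le\eta$. Let $q\coloneqq p+x$ and
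$q'\coloneqq y+x'$. The roles of $p$ and $y$ are symmetric, so assume that
$w^\top q'\ge w^\top q$. Suppose that $q'\ne q$. For $s\in(0,1]$ the point
$q+s(q'-q)$ lies in $\Delta_n$ and has objective value at least $w^\top q$. By
uniqueness it lies outside $p+U$. Letting $s\to0$ gives $\norm{q-p}_A=1$ and
$(q-p)^\top A(q'-q)\ge0$. Thus
\[
 \norm{q'-q}_A^2\le\norm{q'-p}_A^2-\norm{q-p}_A^2\le(1+\eta)^2-1\le3\eta.
\]
Whether or not $q'=q$, we obtain
$\norm{x-x'}_A\le\sqrt{3\eta}+\eta\le3\sqrt\eta$. The first claim follows
because $\norm{\cdot}_1\le2R\norm{\cdot}_A$ on the hyperplane.

For a polytope, $x$ and $x'$ solve two linear programs that differ only in
their right-hand sides. By \cite[Theorem 10.5]{schrijver}, each optimal
solution of one such program is within a constant times the change of the
right-hand side of an optimal solution of the other, and the constant depends
only on the constraint matrix. This gives the second claim.
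\end{proof}

\subsection{Convergence analysis}
Let $W(i,a)$ be the variance of $v^*$ under $p^a_i$. The next lemma takes the
place of the total variance argument of \cite{azar}. Its proof compares the
iterates with quadratic functions of $v^*$, so that we need not follow the
choices of the agent or of nature.

\begin{lemma}\label{lem:barrier}
Let $0<\alpha\le1/(2H)$, $b\ge0$ and $v_0\in[0,H]^n$. Suppose that for all
$s<t$ we have $v_{s+1}=v[Q_{s+1}]$ and, for every pair,
\[
 |Q_{s+1}(i,a)-c(i,a)-\vartheta F(v_s,p)|\le\vartheta\alpha W(i,a)+b.
\]
If $t\ge1$, then
$\norm{Q_t-Q^*}_\infty\le\vartheta^t\norm{v_0-v^*}_\infty+Hb+2\alpha H^2(1+RH)$.
\end{lemma}
\begin{proof}
The functions $\phi_\pm(z)\coloneqq z\pm\alpha z^2$ are nondecreasing on
$[0,H]$, and we apply them entrywise. Fix a pair and let
$f\coloneqq F(v^*,p)$. Every $q\in\mathcal P$ satisfies $\norm{q-p}_1\le2R$, so
\[
 W\le\sum_jp_j\bigl(v^*(j)-q^\top v^*\bigr)^2\le\Var_q(v^*)+RH^2.
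\]
Also $q^\top\phi_\pm(v^*)=\phi_\pm(q^\top v^*)\pm\alpha\Var_q(v^*)$. We use
this for every $q$ in the case of $\phi_-$, and for a $q$ with $q^\top v^*=f$
in the case of $\phi_+$. The result is
\begin{equation}\label{eq:phi}
\begin{split}
 F(\phi_-(v^*),p)&\le f-\alpha f^2-\alpha W+\alpha RH^2,\\
 F(\phi_+(v^*),p)&\ge f+\alpha f^2+\alpha W-\alpha RH^2.
\end{split}
\end{equation}
Moreover $0\le v^*(i)\le1+\vartheta f=(1-\vartheta)H+\vartheta f$. By convexity
of the square,
\begin{equation}\label{eq:square}
 v^*(i)^2\le H+\vartheta f^2.
\end{equation}
Let $d_0\coloneqq\norm{v_0-v^*}_\infty+\alpha H^2$ and
$d_{s+1}\coloneqq\vartheta d_s+b+\alpha(H+RH^2)$. We show by induction that
$|v_s(i)-v^*(i)|\le d_s-\alpha v^*(i)^2$ for all $i$. This is clear for $s=0$.
It is equivalent to $\phi_+(v^*)-d_s\one\le v_s\le\phi_-(v^*)+d_s\one$. So the
monotonicity of $F$, together with \eqref{eq:phi} and \eqref{eq:square}, gives
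\[
 |Q_{s+1}(i,a)-Q^*(i,a)|\le\vartheta d_s+b+\alpha RH^2-\alpha\vartheta f^2
 \le d_{s+1}-\alpha v^*(i)^2.
\]
Minimizing over $a$ and clipping preserve this bound, which completes the
induction. It follows that $\norm{Q_t-Q^*}_\infty\le d_t$, and
$d_t\le\vartheta^td_0+Hb+\alpha(H^2+RH^3)$.
\end{proof}

We can now prove the upper bound. For $\eps,\delta\in(0,1)$ and a sufficiently
large absolute constant $C$, let
\begin{gather*}
 k_0\coloneqq\lceil\log_2(H/\eps)\rceil,\qquad T\coloneqq\lceil3H\rceil,\qquad
 L\coloneqq\log\frac{10n^2mk_0(T+1)}{\delta},\qquad
 K_0\coloneqq\lceil CLH^2\rceil,\\
 N_0\coloneqq\left\lceil\frac{CL}{\eps^2}\left(H^3+RH^4\right)\right\rceil,
 \qquad
 N_1\coloneqq\left\lceil\frac{CL}{\eps^2}
 \left(H^3+RH^4+\frac{R^2H^4}{\tau}\right)\right\rceil.
\end{gather*}

\begin{theorem}\label{thm:upper}
Consider an instance with radius $R$, resolution $\tau$ and mismatch $\beta$.
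In each of the following cases, $k_0$ epochs of \eqref{eq:vr} use
$nmk_0(N+TK)$ samples and return a table $Q$ with
$\norm{Q-Q^*}_\infty\le\eps$ with probability at least $1-\delta$.
\begin{center}\upshape
\begin{tabular}{clllll}
\toprule
&Regions&Rule&$N$&$K$&Memory\\
\midrule
1&convex, $\beta\le\eps/(5H^2)$&proxy&$N_0$&$K_0$&$O(nm)$\\
2&convex&stored&$N_1$&$K_0$&$O(n^2m)$\\
3&ellipsoids of thickness $\rho$&recentered&$N_1$&
 $K_0+\lceil CL(1+RH)^4/\rho^2\rceil$&$O(nm)$\\
4&polytopes&recentered&$N_1$&$\lceil(1+\Lambda^2)K_0\rceil$&$O(nm)$\\
5&convex&recentered&$N_1$&$N_1$&$O(nm)$\\
\bottomrule
\end{tabular}
\end{center}
Here $\Lambda$ is the largest of the constants in Lemma~\ref{lem:mixed}.
\end{theorem}
\begin{proof}
Let $\alpha\coloneqq\eps/(16H^2(1+RH))$. The anchor $u$ is determined before
$\hat p$ is drawn, and $v_t$ is determined before $\tilde p_t$ is drawn. We
apply the inequalities of Bernstein and Hoeffding conditionally on the past, to
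get
\begin{align}
 |(\hat p-p)^\top v^*|&\le\sqrt{2WL/N}+HL/N\le\alpha W+L/(\alpha N),
 \label{eq:e1}\\
 |(\hat p-p)^\top(u-v^*)|&\le\norm{u-v^*}_\infty\sqrt{2L/N},\label{eq:e2}\\
 |(\tilde p_t-p)^\top(v_t-u)|&\le\norm{v_t-u}_\infty\sqrt{2L/K},\label{eq:e3}\\
 \norm{\tilde p_t-p}_\infty&\le\sqrt{2L/K}.\label{eq:e4}
\end{align}
We also require the conclusion of Lemma~\ref{lem:onestep} for every batch. Each
of the $nmk_0(T+1)$ batches violates one of these requirements with probability
at most $10ne^{-L}$. So all of them hold with probability at least $1-\delta$,
and we assume that they do.

It suffices to show that an epoch with $\norm{u-v^*}_\infty\le\zeta$, where
$\zeta\ge\eps$, ends with $\norm{Q_T-Q^*}_\infty\le\zeta/2$. We verify the
hypothesis of Lemma~\ref{lem:barrier} with $b\coloneqq\zeta/(4H)$, by induction
on $t$. If it holds before step $t$, then $\norm{v_t-v^*}_\infty\le2\zeta$, and
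so $\norm{v_t-u}_\infty\le3\zeta$. The difference between $Q_{t+1}(i,a)$ and
$c(i,a)+\vartheta F(v_t,p)$ is $\vartheta$ times
\[
 (\hat p-p)^\top v^*+(\hat p-p)^\top(u-v^*)+(\tilde p_t-p)^\top(v_t-u)
 +\bigl(g_t-G(v_t,p)\bigr).
\]
In all cases $N\ge N_0$ and $K\ge K_0$. Hence the term $L/(\alpha N)$ in
\eqref{eq:e1} and the right-hand sides of \eqref{eq:e2} and \eqref{eq:e3} are
each at most $\zeta/(20H)$. It remains to show that
$|g_t-G(v_t,p)|\le\zeta/(10H)$.

In case 1 this follows from \eqref{eq:basic}. With $N_1$ samples the bound of
Lemma~\ref{lem:onestep} is at most $\eps/(40H)$, which settles case 2. For the
recentered rule,
\[
 g_t-G(v_t,p)=G(u,\hat p)-G(u,p)+D(v_t,u;\tilde p_t),
\]
so it is enough that $|D|\le\zeta/(20H)$. In case 5 this follows from two
applications of Lemma~\ref{lem:onestep}. In case 3, \eqref{eq:e4} gives
$\eta\le\sqrt{2/C}\,(1+RH)^{-2}$, and Lemma~\ref{lem:mixed} gives
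$|D|\le18(2/C)^{1/4}\zeta/H$. In case 4 the same lemma gives
$|D|\le3\sqrt{2/C}\,\zeta/H$. Both bounds suffice when $C$ is large.

Since $\vartheta^T\le e^{-3}<1/8$, Lemma~\ref{lem:barrier} now gives
$\norm{Q_T-Q^*}_\infty\le\zeta/8+\zeta/4+\eps/8\le\zeta/2$.
\end{proof}

\begin{remark}
In cases 1 and 2 we have $TK=O(N)$. The same holds in case 3 when
$\eps\le\rho H/(1+RH)^2$, and in case 4 when $\eps\le1/(1+\Lambda)$. The total
is then $\widetilde O(nmN)$. Case 5 costs a further factor $H$. We do not know
whether this factor can be avoided with $O(nm)$ memory, uniformly over all
convex regions and simulators.
\end{remark}

\subsection{Asymptotic efficiency for arbitrary regions}
For a fixed instance the mixed difference is of lower order, whatever the
shape of the region. The reason is that the first-order expansion of a
convex-concave function has no cross term; see
\cite[Theorem 35.6]{rockafellar}. We prove the uniform version that we need.
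Let $p_{\min}$ be the smallest nonzero entry of $p$, and let $\Delta(p)$ be the
set of distributions whose support is contained in that of $p$. Let $\bar D$ be
defined like $D$, with $F$ in place of $G$.

\begin{lemma}\label{lem:separate}
For every $v\in\R^n$ and $y\in\Delta(p)$,
\begin{equation}\label{eq:lip}
 |F(v,y)-F(v,p)|\le(\max v-\min v)\norm{y-p}_\infty/p_{\min}.
\end{equation}
Moreover $\bar D(v,u;y)=o(h)$ as $h\to0$, uniformly over $u,v$ within distance
$h$ of $v^*$ and $y\in\Delta(p)$ within distance $h$ of $p$.
\end{lemma}
\begin{proof}
The concave function $F(v,\cdot)$ takes values in $[\min v,\max v]$. So for
\eqref{eq:lip} we may assume that
$\kappa\coloneqq\norm{y-p}_\infty/p_{\min}$ lies in $(0,1)$. The points
$p_\pm\coloneqq p\pm(y-p)/\kappa$ belong to $\Delta_n$. Applying concavity to
$y=(1-\kappa)p+\kappa p_+$ and to $p=(y+\kappa p_-)/(1+\kappa)$ gives
\eqref{eq:lip}.

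Let $\psi(s,z)\coloneqq F(v^*+s,p+z)$, where $z$ sums to zero and vanishes
outside the support of $p$. For $\norm{s}_\infty,\norm{z}_\infty\le1$ and
$0<t<p_{\min}$, put
\[
 a_t(s)\coloneqq\frac{\psi(ts,0)-\psi(0,0)}t,\qquad
 b_t(z)\coloneqq\frac{\psi(0,tz)-\psi(0,0)}t.
\]
As $t\to0$ these continuous functions converge monotonically to directional
derivatives. The limits are finite and respectively convex and concave, hence
continuous. By Dini's theorem the convergence is uniform.

Let $h\le t$ and $C'\coloneqq2(H+2)/p_{\min}$. Convexity in $s$ and
\eqref{eq:lip} give
\[
 \frac{\psi(hs,hz)-\psi(0,hz)}h\le\frac{\psi(ts,hz)-\psi(0,hz)}t
 \le a_t(s)+\frac{C'h}t.
\]
Concavity in $z$ and the Lipschitz property in $s$ give
\[
 \frac{\psi(hs,hz)-\psi(hs,0)}h\ge\frac{\psi(hs,tz)-\psi(hs,0)}t
 \ge b_t(z)-\frac{2h}t.
\]
Subtracting $a_h(s)$ and $b_h(z)$ respectively, we obtain
\[
 b_t(z)-b_h(z)-\frac{2h}t\le\frac{\bar D(v^*+hs,v^*;p+hz)}h
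 \le a_t(s)-a_h(s)+\frac{C'h}t.
\]
With $t=\sqrt h$, both bounds tend to $0$ uniformly. The claim follows since
$\bar D(v,u;y)=\bar D(v,v^*;y)-\bar D(u,v^*;y)$.
\end{proof}

Fix $\theta>0$. Given $N\ge2$, now let $T\coloneqq\lceil H\log N\rceil$ and
$K_t\coloneqq\lceil\theta N\vartheta^{T-1-t}\rceil$ for $0\le t<T$. The
algorithm has two stages. The first starts from $v_0=0$ and performs $T$ steps
\[
 Q_{t+1}(i,a)\coloneqq c(i,a)+\vartheta F(v_t,\tilde p_t),\qquad
 v_{t+1}\coloneqq v[Q_{t+1}],
\]
with $K_t$ samples per pair in step $t$. Its last value vector is the anchor
$u$. The second stage is one epoch of \eqref{eq:vr} with the recentered rule,
again with $K_t$ new samples per pair in step $t$. Let $Q^{(N)}$ be the output.
For comparison, let $\widehat Q^{(N)}$ be the optimal robust $Q$-factors of the
empirical simulator $(\hat p^a_i)$, which the algorithm never stores.

\begin{theorem}\label{thm:efficient}
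This algorithm uses $O(nm)$ memory and at most $(1+2\theta H)N+2T$ samples per
pair. For every instance,
$\sqrt N\,\bigl\Vert Q^{(N)}-\widehat Q^{(N)}\bigr\Vert_\infty\to0$ in
probability as $N\to\infty$.
\end{theorem}
\begin{proof}
The sample count follows from $\sum_tK_t\le\theta HN+T$. Below, constants may
depend on the instance and on $\theta$. Empirical distributions lie in
$\Delta(p)$ almost surely, and
\[
 \E\norm{\hat p-p}_\infty=O(N^{-1/2}),\qquad
 \E\norm{\tilde p_t-p}_\infty=O\bigl(\vartheta^{-(T-1-t)/2}N^{-1/2}\bigr).
\]
An error made in step $t$ is damped by the factor $\vartheta^{T-1-t}$, and
$\vartheta^T\le1/N$. So \eqref{eq:lip} gives
$\E\norm{u-v^*}_\infty=O(N^{-1/2})$. By contraction it also gives
$\E\Vert\widehat Q^{(N)}-Q^*\Vert_\infty=O(N^{-1/2})$.

In the second stage,
\[
 Q_{t+1}(i,a)=c(i,a)+\vartheta F(v_t,\hat p)
 +\vartheta\bigl(\bar D(v_t,u;\tilde p_t)-\bar D(v_t,u;\hat p)\bigr).
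\]
Let $r_t$ be the largest absolute value of the last term over all pairs. By
\eqref{eq:lip}, $\E r_t=O(\vartheta^{-(T-1-t)/2}N^{-1/2})$. The Bellman
operator of the empirical simulator is a $\vartheta$-contraction, so
\begin{equation}\label{eq:unroll}
 \bigl\Vert Q_t-\widehat Q^{(N)}\bigr\Vert_\infty
 \le\vartheta^tH+\sum_{s<t}\vartheta^{t-1-s}r_s.
\end{equation}
Fix $l\ge0$ and let $t=T-1-l$. By \eqref{eq:unroll} and the bounds above, each
of $v_t-v^*$, $u-v^*$, $\tilde p_t-p$ and $\hat p-p$ has expected norm
$O(N^{-1/2})$, with a constant depending on $l$. Lemma~\ref{lem:separate} then
shows that $\sqrt N\,r_{T-1-l}\to0$ in probability.

Now take $t=T$ in \eqref{eq:unroll} and multiply by $\sqrt N$. For any fixed
$l_0$, the first term and the last $l_0$ terms of the sum tend to $0$ in
probability. The other terms have total expectation $O(\vartheta^{l_0/2})$,
uniformly in $N$. Letting $l_0\to\infty$ completes the proof.
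\end{proof}

\begin{corollary}
Fix the regions and the supports of the vectors $p^a_i$. For almost every
simulator with these supports, $\sqrt N(Q^{(N)}-Q^*)$ converges in distribution
to $\mathcal N(0,M\Sigma M^\top)$. Here $M$ is the derivative of $Q^*$ with
respect to the simulator, and $\Sigma$ is block diagonal with blocks
$\operatorname{diag}(p)-pp^\top$.
\end{corollary}
\begin{proof}
By \eqref{eq:lip} and contraction, $Q^*$ is a locally Lipschitz function of the
simulator on this set. By Rademacher's theorem it is differentiable almost
everywhere. At such a point the delta method gives the stated limit for
$\widehat Q^{(N)}$, and Theorem~\ref{thm:efficient} transfers it to $Q^{(N)}$.
\end{proof}

The matrix $M\Sigma M^\top$ is the asymptotic Cram\'er--Rao bound for $N$
samples per pair \cite[Chapter 8]{vaart}. Our algorithm reaches it with
$1+2\theta H+o(1)$ times as many samples, and $\theta$ is arbitrary.

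\section{Lower bounds}
In this section we show that every term in $N_0$ and $N_1$ is necessary. The
bounds apply to algorithms that know the costs and the regions, choose their
samples adaptively, and have unlimited memory.

All the hard instances have the same form. Let $n\ge3$ and $H\ge8$. There are
$n-2$ \emph{decision states} of cost $1$, and two \emph{exits} $o$ and $s$ of
cost $0$. All pairs at the exits have $p=e_o$ and a common uncertainty set,
whose members put mass at most $1/H$ on the decision states. The \emph{exit
mass} of a distribution $q$ is $q_o+q_s$. As in \cite{azar}, a long self-loop
amplifies a small change of one transition. Here the self-loop is created by
nature.

\begin{lemma}\label{lem:amplify}
Suppose that, at every pair of a decision state, the smallest exit mass over
$\mathcal P$ is $1/H$. Let $\eps\le H/18$ and $\eta\coloneqq108\eps/H^2$.
Change the simulator at one such pair $(i,a)$. Suppose that every member of the
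new uncertainty set has exit mass at least $1/H+\eta$, and puts mass at most
$1/H$ on the decision states other than $i$. Then the change decreases $v^*(i)$
by at least $3\eps$.
\end{lemma}
\begin{proof}
Let $\ell\le1/H$ be the largest mass that nature can send from an exit to the
decision states. Let $V_1$ and $V_0$ solve
\[
 V_1=1+\vartheta(V_1-\Gamma/H),\qquad V_0=\vartheta(V_0+\ell\,\Gamma),\qquad
 \Gamma\coloneqq V_1-V_0.
\]
Then $\Gamma=(1-\vartheta+\vartheta/H+\vartheta\ell)^{-1}\ge H/3$. As
$\Gamma>0$, these are the Bellman equations of the original instance. So $v^*$
equals $V_1$ at the decision states and $V_0$ at the exits.

Let $\bar v\coloneqq v^*-3\eps e_i$. Take $q$ in the new uncertainty set, with
exit mass $\xi\ge1/H+\eta$. We have $q_i\ge1-1/H-\xi$ and
$\Gamma-3\eps\ge H/6$, and therefore
\[
 q^\top\bar v\le V_1-\xi(\Gamma-3\eps)-3\eps\left(1-\frac1H\right)
 \le V_1-\frac\Gamma H-\frac{\eta H}6-3\eps\left(1-\frac2H\right).
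\]
Since $\vartheta(1-2/H)\ge1-3/H$ and $\vartheta\eta H/6\ge9\eps/H$, this gives
$1+\vartheta q^\top\bar v\le V_1-3\eps=\bar v(i)$. So the new Bellman operator
does not increase $\bar v$ at $i$. It does not increase $\bar v$ at any other
state either, because there the operator is unchanged and $\bar v\le v^*$. By
monotonicity, its fixed point is at most $\bar v$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let
$n\ge3$, $H\ge8$, $\delta\le1/4$, $R\le1$, $0<\tau\le c_0R$ and $\eps\le c_0H$.
Suppose that an algorithm estimates $Q^*$ to accuracy $\eps$, with probability
at least $1-\delta$, on all instances of radius $R$ and resolution $\tau$ in
one of the classes below. Then on some such instance its expected number of
samples is at least $c_0\,nm\,\mathcal V\,\eps^{-2}\log(1/\delta)$, where
\begin{enumerate}
\item $\mathcal V=H^3+RH^4$ for the instances with mismatch $0$;
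\item $\mathcal V=R^2H^4/\tau$ for the instances with mismatch $\beta$,
provided that $\eps\le c_0\min\{\beta,R\}H^2$;
\item $\mathcal V=R^2H^4/\tau$ for the instances whose regions are all
ellipsoids of thickness $\tau$, provided that $\tau\le c_0\min\{R/n,1/H\}$ and
$\eps\le c_0RH^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r\coloneqq R/4$ and $\eta\coloneqq108\eps/H^2$. For each class we describe
a region $U$ and two vectors $p,p'$ at a decision state $i$. The base instance
uses $U$ and $p$ for all actions at all decision states. For each of these
$(n-2)m$ pairs there is an alternative instance, in which $p$ is replaced by
$p'$ at that pair only. We will check that Lemma~\ref{lem:amplify} applies.

Consider the event that the output satisfies $\min_{a'}Q(i,a')\ge V_1-\eps$.
It has probability at least $1-\delta$ in the base instance, and at most
$\delta$ in the alternative for $(i,a)$. Let $N_{i,a}$ be the number of samples
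of this pair. The change of measure inequality \cite[Lemma 1]{kaufmann} says
that $\E[N_{i,a}]\KL(p\,\Vert\,p')$, with the expectation taken in the base
instance, is at least the binary relative entropy of these two probabilities.
Thus
\[
 \E[N_{i,a}]\KL(p\,\Vert\,p')\ge\log\frac1{2.4\,\delta}
 \ge\frac13\log\frac1\delta.
\]
After summing over the pairs, it suffices to show that
$\KL(p\,\Vert\,p')=O(\eps^2/\mathcal V)$. We use the bound
$\KL(p\,\Vert\,p')\le\sum_j(p_j-p'_j)^2/p'_j$. In every case $p$ and $p'$ are
supported on $\{i,o,s\}$, and $i$ receives the remaining mass. For small $c_0$
this mass is at least $1/2$.

\emph{Class 1.} The exits have the region $\{0\}$. Let $U$ be the segment
between $\pm r(e_i-e_o)$, and let
\[
 p_s\coloneqq0,\qquad p_o\coloneqq1/H+r,\qquad p'\coloneqq p+\eta(e_o-e_i).
\]
Then $U[p]=U[p']=U$, so the mismatch is $0$, and all nonzero probabilities are
at least $\tau$. The smallest exit masses are $1/H$ and $1/H+\eta$. Finally
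$\KL(p\,\Vert\,p')\le2\eta^2/(1/H+r)=O(\eps^2/\mathcal V)$.

\emph{Class 2.} The exits have the region $\{0\}$. Let
$U\coloneqq\{td\mid|t|\le1\}$, where
$d\coloneqq re_i-(r-2\tau)e_o-2\tau e_s$, and let
\[
 p_s\coloneqq2\tau,\qquad p_o\coloneqq1/H+r-2\tau,\qquad
 p'\coloneqq p+\nu(e_o-e_s),\qquad\nu\coloneqq2\tau\eta/r\le\tau.
\]
All nonzero probabilities are at least $\tau$. We have $U[p]=U$, whereas
$U[p']$ is cut off at $t=1-\eta/r$. So the smallest exit masses are $1/H$ and
$1/H+\eta$, and the mismatch is at most $2\eta\le\beta$. Finally
$\KL(p\,\Vert\,p')\le2\nu^2/\tau=8\tau\eta^2/r^2=O(\eps^2/\mathcal V)$.

\emph{Class 3.} All regions below lie in the hyperplane $\one^\top x=0$. At the
exits we use the ellipsoid $x_o^2+\norm{x}_2^2/n\le2\tau^2$. It has thickness
$\tau$, satisfies $\norm{x}_1\le\sqrt2n\tau\le2R$, and moves mass at most
$\sqrt2\tau\le1/H$ away from $o$. At a decision state $i$, let $x^\circ$ be the
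restriction of $x$ to the other decision states. Put
$\kappa\coloneqq24\tau/r\le1$, and let $U$ be the ellipsoid
\[
 \frac{x_i^2}{r^2}+
 \frac{(x_s+\kappa x_i)^2+(\one^\top x^\circ)^2+\norm{x^\circ}_2^2/n}
 {16\tau^2}\le1.
\]
If $\norm{x}_\infty\le\tau$, then $|\one^\top x^\circ|=|x_i+x_o+x_s|\le3\tau$,
and the left-hand side is at most $\tau^2/r^2+14/16\le1$. So $U$ has thickness
$\tau$. On $U$ we have $|x_i|\le r$, $|x_s|\le28\tau$ and
$\norm{x^\circ}_1\le4n\tau$, whence
$\norm{x}_1\le2(r+28\tau+4n\tau)\le2R$. Also
$\one^\top x^\circ\le4\tau\le1/H$. For $y\ge0$ define
\[
 h(y)\coloneqq\max\left\{x_i+\one^\top x^\circ\ \middle|\
 x\in U,\ x^\circ\ge0,\ x_s\ge-y\right\}.
\]
This function is concave and nonnegative. The point with $x_i=r$,
$x_s=-24\tau$ and $x^\circ=0$ shows that $h(24\tau)\ge r$. If $x_s\ge-2\tau$,
then $\kappa x_i\le6\tau$, and so $h(2\tau)\le r/4+4\tau\le r/2$. Let
$\nu\coloneqq44\tau\eta/r\le\tau$. By concavity,
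\begin{equation}\label{eq:slope}
 h(2\tau)-h(2\tau-\nu)\ge\nu\,\frac{h(24\tau)-h(2\tau)}{22\tau}\ge\eta.
\end{equation}
Now take
\[
 p_s\coloneqq2\tau,\qquad p_o\coloneqq1/H+h(2\tau)-2\tau\ge\tau,\qquad
 p'\coloneqq p+\nu(e_o-e_s).
\]
Both $p+x$ and $p'+x$ have exit mass $1/H+h(2\tau)-x_i-\one^\top x^\circ$.
Every $x\in U[p]$ is feasible for $h(2\tau)$. Conversely, a maximizer for
$h(2\tau)$ lies in $U[p]$, because $p_i+x_i\ge1/2-r>0$ and
$p_o+x_o=1/H-2\tau-x_s\ge1/H-30\tau\ge0$. So the smallest exit mass for $p$ is
$1/H$. Every $x\in U[p']$ is feasible for $h(2\tau-\nu)$, so by
\eqref{eq:slope} the exit mass for $p'$ is at least $1/H+\eta$. As before,
$\KL(p\,\Vert\,p')\le2\nu^2/\tau=O(\eps^2/\mathcal V)$.
\end{proof}

Combining cases 1 and 2 of Theorem~\ref{thm:upper} with classes 1 and 2 of
Theorem~\ref{thm:lower} gives the minimax sample complexity. The restriction
$\beta\le2R$ below loses nothing, since every instance has mismatch $2R$.

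\begin{corollary}\label{cor:minimax}
Under the standing assumptions of Theorem~\ref{thm:lower}, let $\eps<1$ and
$0\le\beta\le2R$. Over the instances with radius $R$, resolution $\tau$ and
mismatch $\beta$, the minimax sample complexity of estimating $Q^*$ to accuracy
$\eps$ is
\[
 \widetilde\Theta\left(\frac{nm}{\eps^2}\left(H^3+RH^4\right)\right)
 \text{ if }\eps\ge5\beta H^2,\qquad
 \widetilde\Theta\left(\frac{nm}{\eps^2}
 \left(H^3+\frac{R^2H^4}\tau\right)\right)
 \text{ if }\eps\le\frac{c_0}2\beta H^2.
\]
\end{corollary}

\begin{remark}
Letting $\tau\to0$ shows that no finite number of samples guarantees accuracy
$c_0\beta H^2/2$ over all regions and simulators with mismatch $\beta$. So the
error level of Theorem~\ref{thm:roy} is where the geometry starts to matter,
and the convergence in Theorem~\ref{thm:exact} cannot be uniform. When
$R\ge1/H$, the last term of $N_1$ dominates. In the range of class 3, the
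$O(nm)$ memory algorithm for ellipsoids is then optimal for small $\eps$, up to
logarithmic factors, even among algorithms designed for ellipsoids alone.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on
the sample complexity of reinforcement learning with a generative model.
\emph{Machine Learning}, 91, 2013.
\bibitem{clavier1} P.~Clavier, E.~Le~Pennec, and M.~Geist. Towards minimax
optimality of model-based robust reinforcement learning. \emph{UAI}, 2024.
\bibitem{clavier2} P.~Clavier, L.~Shi, E.~Le~Pennec, E.~Mazumdar, A.~Wierman,
and M.~Geist. Near-optimal distributionally robust reinforcement learning with
general $L_p$ norms. \emph{NeurIPS}, 2024.
\bibitem{derman} E.~Derman, M.~Geist, and S.~Mannor. Twice regularized MDPs and
the equivalence between robustness and regularization. \emph{NeurIPS}, 2021.
\bibitem{iyengar} G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics
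of Operations Research}, 30, 2005.
\bibitem{jiao} Y.~Jiao and G.~Li. Provably efficient Q-learning for robust
reinforcement learning. arXiv:2610.35656, 2026.
\bibitem{kaufmann} E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity
of best-arm identification in multi-armed bandit models. \emph{JMLR}, 17, 2016.
\bibitem{kumar} N.~Kumar, K.~Levy, K.~Wang, and S.~Mannor. An efficient
solution to s-rectangular robust Markov decision processes. arXiv:2301.13642,
2023.
\bibitem{liu} Z.~Liu, Q.~Bai, J.~Blanchet, P.~Dong, W.~Xu, Z.~Zhou, and
Z.~Zhou. Distributionally robust Q-learning. \emph{ICML}, 2022.
\bibitem{nilim} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision
processes with uncertain transition matrices. \emph{Operations Research}, 53,
2005.
\bibitem{rockafellar} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton
University Press, 1970.
\bibitem{roy} A.~Roy, H.~Xu, and S.~Pokutta. Reinforcement learning under model
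mismatch. arXiv:1706.04711, 2017.
\bibitem{schrijver} A.~Schrijver. \emph{Theory of Linear and Integer
Programming}. Wiley, 1986.
\bibitem{shi} L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist, and Y.~Chi. The curious
price of distributional robustness in reinforcement learning with a generative
model. arXiv:2305.16589, 2023, revised 2025.
\bibitem{sidford} A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, and Y.~Ye.
Near-optimal time and sample complexities for solving Markov decision processes
with a generative model. \emph{NeurIPS}, 2018.
\bibitem{vaart} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge
University Press, 1998.
\bibitem{wainwright} M.~J. Wainwright. Variance-reduced Q-learning is minimax
optimal. arXiv:1906.04697, 2019.
\bibitem{wangvr} S.~Wang, N.~Si, J.~Blanchet, and Z.~Zhou. Sample complexity of
variance-reduced distributionally robust Q-learning. \emph{JMLR}, 25, 2024.
\bibitem{wangclt} S.~Wang and Z.~Zhang. Central limit theorem for
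two-time-scale approximate distributionally robust RL. arXiv:2605.08417, 2026.
\bibitem{wangzou} Y.~Wang and S.~Zou. Online robust reinforcement learning with
model uncertainty. \emph{NeurIPS}, 2021.
\bibitem{wangmlmc} Y.~Wang, S.~Zou, and Y.~Wang. Model-free robust
reinforcement learning with sample complexity analysis. \emph{UAI}, 2024.
\bibitem{yangsgd} W.~Yang, H.~Wang, T.~Kozuno, S.~M. Jordan, and Z.~Zhang.
Robust Markov decision processes without model estimation. arXiv:2302.01248,
2023.
\bibitem{yangclt} W.~Yang, L.~Zhang, and Z.~Zhang. Toward theoretical
understandings of robust Markov decision processes: sample complexity and
asymptotics. \emph{Annals of Statistics}, 50, 2022.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized
infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}
\end{document}
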